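# A Short Proof of Near-Parametric Rates for Score-Based Diffusion in Heteroscedastic Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Cui [2025] estimate the prior of a Gaussian location mixture by diffusion score matching. They state the rate $(\log n)^{2d+3}/n$ for score and density estimation, and $1/\log n$ for deconvolution. We give a short proof that uses no empirical process theory, metric entropy or regularized scores. The key step is a deterministic inequality that bounds the score error by the pointwise fluctuations of a single kernel average. The exponent $2d+3$ improves to $d+1$ in expectation and to $d+2$ with high probability. The density bound at the initial time is proved, as in the original argument, for a common diffusion coefficient. A separate counterexample shows that it is false without this condition.

## 1 Introduction

Empirical Bayes methods learn the distribution of latent signals from noisy measurements of known accuracy. In the heteroscedastic Gaussian location model, one observes independent vectors

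$$X_i=\theta_i^*+Z_i\in\mathbb R^d,\qquad \theta_i^*\sim G^*,\quad Z_i\sim\mathcal N(0,\Sigma_i),\qquad i=1,\dots,n. \tag{1}$$

The noise is independent of the signals, the covariances $\Sigma_i$ are known, and the prior $G^*$ is unknown.

Chen and Cui [2025] introduced *score-based diffusion with G-modeling* (SDGM). It adds further noise to the data and selects the prior whose score best fits the score of the smoothed sample.

Their analysis has three parts:

1. They bound the error of the empirical score, using regularized scores and a heteroscedastic version of the derivative recursion of Jiang and Zhang [2009].
2. They pass from empirical to population risk, using local Rademacher complexities and entropy bounds for Gaussian mixtures.
3. They apply Girsanov's theorem and a deconvolution theorem of Soloff et al. [2025].

We show that none of these tools is needed.

### 1.1 Methods and Contributions

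**Bounding the score error.** Any two scores in the model differ by a bounded vector field. In the basic inequality for a least-squares estimator, we can therefore replace the empirical weight by the population weight, at a cost linear in their difference. The random denominator of the empirical score cancels as well. Maximizing pointwise over the value of the score error then removes the estimator from the bound. What remains is an average of independent vectors at a fixed point, and Bernstein's inequality controls it.

**Recovering the density and the prior.** The other guarantees are deterministic consequences of the score bound, and we prove them in full. Beyond basic calculus, probability and Fourier inversion, the whole proof uses only Bernstein's inequality and the Gaussian Poincaré inequality. It also recovers $G^*$ itself under heteroscedastic noise, whereas the original theorem concerns an average of linear images of $G^*$.

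Section 2 defines the estimator. Section 3 states the guarantees and compares them with the original ones. Supplement A contains the entire proof. Supplement B contains the counterexample, on which the proof does not depend.

### 1.2 Related Work

**Scores of Gaussian mixtures.** The closest work is Chen and Cui [2025], and we know of no other proof of their guarantees. Ghosh et al. [2025] obtain near-parametric rates for a prior fitted by Hyvärinen's objective. Chen and Wu [2026] replace the Jiang–Zhang recursion by polynomial approximation in one dimension. Liu [2026] finds sharp minimax score rates using local polynomial fits. These papers do not analyze SDGM.

**Borrowed ideas.** The basic inequality is standard, and it is also the starting point of Chen and Cui. Keeping a negative quadratic term before maximizing is the offset device of Liang et al. [2015]. Wibisono et al. [2024] and Zhang et al. [2024] study scores through the fluctuations of kernel estimators, treating the tails separately.

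Koehler et al. [2023] connect score matching with functional inequalities. Our proof of the Poincaré inequality for mixtures adapts that of Bardet et al. [2018, Theorem 1.2]. The derivative of the Hellinger distance is a known de Bruijn-type identity. It appears in Lee and Ma [2026, Lemma 1], who also use bounded posterior means to change the weight in such integrals. The deconvolution step combines the band-limited smoothing of Nguyen [2013] with a standard moment expansion, as used by Wu and Yang [2020].

## 2 The SDGM Estimator

Observation $i$ has a diffusion coefficient $g_i$ and a schedule $\alpha_i(t)=\int_0^t g_i(s)^2ds$. Let $\varphi_h$ be the density of $\mathcal N(0,hI_d)$, and let $\varphi=\varphi_1$. For $t>1$, put

$$A_i=(\alpha_i(t)\Sigma_i)^{-1/2},\qquad h_i=1-\alpha_i(t)^{-1},\qquad K_i(x)=\varphi_{h_i}(x-A_iX_i).$$

The empirical and model densities are

$$q_n^{(t)}=\frac1n\sum_iK_i,\qquad q_G^{(t)}(x)=\frac1n\sum_i\int\varphi(x-A_i\theta)\,dG(\theta).$$

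We usually omit $t$. We write $s_n=\nabla\log q_n$ and $s_G=\nabla\log q_G$, and abbreviate $q_{G^*},s_{G^*}$ to $q_*,s_*$. Since $\mathbb EK_i$ is the density of $A_i\theta_i^*+\mathcal N(0,I_d)$, we have $\mathbb Eq_n=q_*$.

Let $|v|$ be the Euclidean norm and $\|v\|_\Sigma^2=v^\top\Sigma v$. The SDGM estimator minimizes

$$\mathcal J_n(G)=\frac1n\sum_i\int_{t_0}^Tg_i(t)^2\int K_i\,\|s_G-s_n\|_{\Sigma_i}^2\,dx\,dt \tag{2}$$

over the set $\mathcal P_M$ of probability measures on $[-M,M]^d$.

When $\Sigma_i=\Sigma$ and $g_i=g$, let $f_G^{(t)}$ be the density of $G*\mathcal N(0,\alpha(t)\Sigma)$, and let $p_i^{(t)}$ be that of $\mathcal N(X_i,(\alpha(t)-1)\Sigma)$. The homoscedastic estimator minimizes

$$\frac1n\sum_i\int_{t_0}^Tg(t)^2\int p_i^{(t)}\,\big\|\nabla\log f_G^{(t)}-\nabla\log p_i^{(t)}\big\|_\Sigma^2\,dy\,dt. \tag{3}$$

These are objectives (11) and (8) of Chen and Cui. Their display (8) has lower limit $1$, which makes it infinite. We use the parameter $t_0$ specified in their theorem.

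## 3 Theoretical Guarantees

The risks are the squared Wasserstein distance $W_2^2$ and

$$\bar{\mathfrak F}(p\|q)=\int_{t_0}^T\!\!\int p^{(t)}\big|\nabla\log p^{(t)}-\nabla\log q^{(t)}\big|^2dx\,dt,\qquad \mathfrak H^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2.$$

**Assumption 1.** *We have $n\ge3$, $G^*\in\mathcal P_M$ and $t_0<T$. There are positive constants $\underline\sigma,\bar\sigma,\underline g,\bar g$ such that, for every $i$:*

1. *$\underline\sigma I_d\preceq\Sigma_i\preceq\bar\sigma I_d$;*
2. *$g_i$ is continuous, $\alpha_i(1)=1$, and $\underline g\le g_i^2\le\bar g$ on $[1,T]$;*
3. *$1+1/\log n\le\alpha_i(t_0)\le\alpha_i(T)\le2$.*

These are the original assumptions, with $t_0<T$ made explicit. If $t_0=T$, the objective vanishes and every prior minimizes it.

Throughout, $C$ and the constants in $\lesssim$ depend only on $d,M,\underline\sigma,\bar\sigma,\underline g,\bar g$.

**Theorem 1 (Homoscedastic noise).** *Suppose Assumption 1 holds with $\Sigma_i=\Sigma$ and $g_i=g$, and let $\hat G$ minimize (3) over $\mathcal P_M$. Then*

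$$\bar{\mathfrak F}(f_{G^*}\|f_{\hat G})+\mathfrak H^2\big(f_{G^*}^{(t_0)},f_{\hat G}^{(t_0)}\big)\lesssim\frac{(\log n)^\ell}{n},\qquad W_2^2(G^*,\hat G)\lesssim\frac1{\log n}.$$

*The bounds hold in expectation with $\ell=d+1$. With probability at least $1-n^{-2}$, they hold simultaneously with $\ell=d+2$.*

**Theorem 2 (Heteroscedastic noise).** *Suppose Assumption 1 holds, and let $\hat G$ minimize (2) over $\mathcal P_M$. The following bounds hold in both senses of Theorem 1.*

*Score estimation:*

$$\bar{\mathfrak F}(q_*\|q_{\hat G})\lesssim\frac{(\log n)^\ell}n. \tag{4}$$

*Density estimation:*

$$\frac1{T-t_0}\int_{t_0}^T\mathfrak H^2\big(q_*^{(t)},q_{\hat G}^{(t)}\big)dt\lesssim\frac{(\log n)^\ell}n, \tag{5}$$

$$\mathfrak H^2\big(q_*^{(t_0)},q_{\hat G}^{(t_0)}\big)\lesssim\frac{(\log n)^\ell}n\qquad\text{if }g_1=\dots=g_n. \tag{6}$$

*Deconvolution, with $\#$ denoting pushforward:*

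$$W_2^2\Big(\frac1n\sum_i\Sigma_i^{-1/2}\#G^*,\ \frac1n\sum_i\Sigma_i^{-1/2}\#\hat G\Big)\le\frac{W_2^2(G^*,\hat G)}{\underline\sigma}\lesssim\frac1{\log n}. \tag{7}$$

These results correspond to Theorems 1 and 3 of Chen and Cui, the latter being the formal version of their Theorem 2. Their statements contain both an expectation and a probability, so we prove both readings.

The condition in (6) is absent from their heteroscedastic statement. Their proof (Section B.3) assumes it, describing this as no loss of generality. The next result shows that the condition cannot be dropped.

**Proposition 3 (Unequal coefficients).** *Let $d=2$, $M=1$, $t_0=3/2$ and $T=2$. For each large even $n$ there are a prior and a design satisfying Assumption 1, with two fixed covariance matrices and $1/2\le g_i^2\le3/2$, such that any minimizer $\hat G$ of (2) obeys*

$$\mathbb P\Big\{\mathfrak H^2\big(q_*^{(t_0)},q_{\hat G}^{(t_0)}\big)\ge n^{-1}e^{(\log n)^{1/4}}\Big\}\to1.$$

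Thus every original claim is proved here, except the density bound at $t_0$ for unequal coefficients. That claim is false, and (5) is a valid replacement.

## 4 Discussion and Limitations

The proof of the theorems uses optimality only through the comparison of $\hat G$ with $G^*$. It therefore covers any prior in $\mathcal P_M$ whose objective value is at most that of $G^*$. The size of the model never enters.

**Limitations.** The argument relies on compact support, and we do not claim that the logarithmic powers are optimal. In Proposition 3, the prior and the coefficients vary with $n$. It refutes a bound that is uniform under Assumption 1, which is the form of the original claim.

---

# Supplemental Material

## A Proofs of Theorems 1 and 2

We use two textbook inequalities [Boucheron et al., 2013, Theorems 2.10 and 3.20].

- **Bernstein.** Let $\xi_1,\dots,\xi_n$ be independent real variables with $|\xi_i|\le b$ and $\frac1n\sum_i\mathbb E\xi_i^2\le v$. For $z>0$, their average is within $\sqrt{2vz/n}+bz/n$ of its mean with probability at least $1-2e^{-z}$.
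- **Gaussian Poincaré.** Under $\mathcal N(a,I_d)$, every $C^1$ function $f$ satisfies $\operatorname{Var}f\le\mathbb E|\nabla f|^2$.

Put $L=\log n$ and $R=M\sqrt{d/\underline\sigma}$. For $G\in\mathcal P_M$, the density $q_G$ is a mixture of densities $\varphi(\cdot-a)$ with $|a|\le R$. Differentiating shows that $x+s_G(x)$ is a weighted mean of these $a$, which is Tweedie's formula. Hence, with $u=s_G-s_*$,

$$e^{-R|x|-R^2/2}\le q_G/\varphi\le e^{R|x|},\qquad |x+s_G|\le R,\qquad |u|\le2R. \tag{8}$$

Write

$$F(t)=\int q_*|u|^2dx,\qquad H(t)=\mathfrak H^2\big(q_*^{(t)},q_G^{(t)}\big),\qquad \iint f=\frac1{T-t_0}\int_{t_0}^T\!\!\int f\,dx\,dt.$$

Let $\bar F=\iint q_*|u|^2$ be the time average of $F$. Assumption 1 gives $T-t_0\le1/\underline g$.

### A.1 Control of the Fisher risk

Objective (2) can be written as

$$\frac{\mathcal J_n(G)}{T-t_0}=\iint q_n\|s_G-s_n\|_\Omega^2, \tag{9}$$

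where $\Omega=\sum_ig_i^2K_i\Sigma_i/\sum_iK_i$. It is finite, because the scores grow at most linearly in $x$.

The only property of $\Omega$ that we need is $cI_d\preceq\Omega\preceq\kappa cI_d$ for some constant $c>0$, where $\kappa=2\bar g\bar\sigma/(\underline g\,\underline\sigma)$. Define

$$D=2\kappa|\nabla q_n-q_ns_*|+2R|q_n-q_*|,\qquad \Psi=\min\{D^2/q_*,\ 4RD\}.$$

Neither function depends on $G$.

**Lemma 1 (Pointwise basic inequality).** *If $G\in\mathcal P_M$ and $\mathcal J_n(G)\le\mathcal J_n(G^*)$, then $\bar F\le\iint\Psi$.*

*Proof.* Expanding the square in (9) gives $\iint q_nu^\top\Omega u\le2\iint q_nu^\top\Omega(s_n-s_*)$. Since $q_ns_n=\nabla q_n$,

$$\iint q_n|u|^2\le2\kappa\iint|u|\,|\nabla q_n-q_ns_*|.$$

By (8), $(q_*-q_n)|u|^2\le2R|u||q_n-q_*|$. Adding the two bounds yields $\bar F\le\iint|u|D$, and so

$$\bar F\le\iint\big(2|u|D-q_*|u|^2\big).$$

The integrand is at most $D^2/q_*$ by completing the square, and at most $4RD$ by (8). ∎

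**Lemma 2 (Kernel fluctuations).** *We have $\mathbb E\iint\Psi\lesssim L^{d+1}/n$. With probability at least $1-n^{-2}$, we have $\iint\Psi\lesssim L^{d+2}/n$.*

*Proof.* For fixed $(t,x)$, the vectors $V_i=(K_i,\nabla K_i-K_is_*)\in\mathbb R^{1+d}$ are independent. Their average $\bar V$ has mean $(q_*,0)$, so $D\lesssim|\bar V-\mathbb E\bar V|$. With $y=x-A_iX_i$,

$$\frac{|V_i|^2}{K_i}\le\varphi_{h_i}(y)\Big(1+\frac{2|y|^2}{h_i^2}+2(|x|+R)^2\Big),\qquad \frac1{2L}\le h_i\le\frac12. \tag{10}$$

Let $\mathbb B$ be the centered ball of radius $R+\sqrt{20dL}$.

*Inside $\mathbb B$.* By (10), $|V_i|^2\le bK_i$ with $b=CL^{d/2+1}$. Thus $\frac1n\sum_i\mathbb E|V_i|^2\le bq_*$. Since $K_i\le|V_i|$, we also have $|V_i|\le b$.

Apply Bernstein's inequality to each coordinate, and put $a=bz/n$. With probability at least $1-2(d+1)e^{-z}$,

$$D\lesssim\sqrt{aq_*}+a.$$

On this event $\Psi\lesssim a$: use the first term of the minimum if $q_*\ge a$, and the second otherwise. Integrating this tail bound gives $(\mathbb E\Psi^p)^{1/p}\lesssim pb/n$ for all $p\ge1$. The volume of $\mathbb B$ is at most $CL^{d/2}$, so Minkowski's inequality gives

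$$\Big[\mathbb E\Big(\iint\Psi\mathbf 1_{\mathbb B}\Big)^p\Big]^{1/p}\lesssim\frac{pL^{d+1}}n. \tag{11}$$

*Outside $\mathbb B$.* By (10), $\mathbb E\int|V_i|^2/K_i\lesssim L$. A Gaussian tail bound gives $\mathbb E\int_{\mathbb B^c}K_i\le2dn^{-10}$. By Cauchy–Schwarz, $\mathbb E\int_{\mathbb B^c}|V_i|\lesssim n^{-4}$. As $\Psi\le4RD$,

$$\mathbb E\iint\Psi\mathbf 1_{\mathbb B^c}\lesssim n^{-4}. \tag{12}$$

The expectation bound follows from (12) and from (11) with $p=1$. For the probability bound, apply Markov's inequality to (12), and to (11) with $p=3L$. Each of the two integrals exceeds $CL^{d+2}/n$ with probability at most $n^{-3}$. ∎

### A.2 Control of the Hellinger distance

**Lemma 3.** *For every $G\in\mathcal P_M$, we have $H(t)\lesssim F(t)$ on $[t_0,T]$. If all $g_i$ equal $g$, then also $H(t_0)\lesssim\bar F$.*

*Proof.* Let $f=\sqrt{q_*/q_G}$, and let $\mathbb E_a$ denote expectation under $\mathcal N(a,I_d)$, with $|a|\le R$. Under this law, the likelihood ratio $\varphi/\varphi(\cdot-a)$ has variance $e^{|a|^2}-1$. Cauchy–Schwarz therefore gives $(\mathbb E_0f-\mathbb E_af)^2\le(e^{|a|^2}-1)\operatorname{Var}_af$. By the Gaussian Poincaré inequality,

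$$\mathbb E_a(f-\mathbb E_0f)^2\le e^{R^2}\operatorname{Var}_af\le e^{R^2}\mathbb E_a|\nabla f|^2.$$

Averaging over the mixing law of $q_G$ proves the first claim:

$$H\le1-(1-H)^2=\operatorname{Var}_{q_G}f\le e^{R^2}\int q_G|\nabla f|^2=\tfrac14e^{R^2}F.$$

Now suppose the coefficients agree. Differentiating each Gaussian component gives

$$\partial_tq_G=\frac{g^2}{2\alpha}\operatorname{div}\big(q_G\,(x+s_G)\big),$$

and likewise for $q_*$. Differentiate $H=1-\int\sqrt{q_*q_G}$ and integrate by parts, both steps being justified by (8). This gives

$$-H'=\frac{g^2}{8\alpha}\int\sqrt{q_*q_G}\,|u|^2.$$

Since $\sqrt{q_*q_G}\le2q_*+(\sqrt{q_G}-\sqrt{q_*})^2$ and $|u|\le2R$, we get $-H'\lesssim F+H\lesssim F$. Hence $H(t_0)\lesssim F(t)+(T-t_0)\bar F$ for every $t\in[t_0,T]$. Averaging over $t$ finishes the proof. ∎

### A.3 Control of the Wasserstein distance

**Lemma 4.** *If $G\in\mathcal P_M$ and $H(t)\le n^{-1/2}$ for some $t\in[t_0,T]$, then $W_2^2(G,G^*)\lesssim1/L$.*

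*Proof.* Put

$$m_k=\int\theta^{\otimes k}d(G-G^*),\qquad B_k(t)=\frac1n\sum_iA_i^{\otimes k}.$$

Each $A_i^{\otimes k}$ is symmetric with eigenvalues at least $(2\bar\sigma)^{-k/2}$, so the same is true of $B_k$. Expand the exponential in the identity $\int\varphi(x-a)\varphi(x-a')/\varphi(x)\,dx=e^{\langle a,a'\rangle}$. Together with (8) and Cauchy–Schwarz, this gives

$$\sum_k\frac{|B_km_k|^2}{k!}=\int\frac{(q_G-q_*)^2}{\varphi}\le8\int|\sqrt{q_G}-\sqrt{q_*}|\sqrt\varphi\,e^{3R|x|/2}\lesssim n^{-1/4}.$$

By Cauchy–Schwarz again,

$$\Big|\int e^{\mathrm i\langle\omega,\theta\rangle}d(G-G^*)\Big|\le\sum_k\frac{(2\bar\sigma)^{k/2}|\omega|^k|B_km_k|}{k!}\lesssim n^{-1/8}e^{\bar\sigma|\omega|^2}. \tag{13}$$

Let $\xi$ have independent coordinates with density proportional to $(\sin y/y)^6$. Then $\mathbb E|\xi|^4<\infty$, and the characteristic function of $\xi$ vanishes outside $[-6,6]^d$. Set $\varepsilon^2=576d\bar\sigma/L$. Let $p$ and $p_*$ be the densities obtained by convolving $G$ and $G^*$ with the law of $\varepsilon\xi$.

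Their Fourier transforms vanish unless $\bar\sigma|\omega|^2\le L/16$. Fourier inversion and (13) give $\sup|p-p_*|\lesssim L^{d/2}n^{-1/16}$.

Couple $p$ and $p_*$ by leaving their common mass in place. Splitting the resulting integral at $|x|^2=L$,

$$W_2^2(p,p_*)\le2\int|x|^2|p-p_*|\lesssim L^{d+1}n^{-1/16}+\frac1L\int|x|^4(p+p_*)\lesssim\frac1L.$$

Finally, $W_2(G,G^*)\le W_2(p,p_*)+C\varepsilon$. ∎

**Proof of Theorem 2.** Take $G=\hat G$. Lemmas 1 and 2 give $\bar F\lesssim L^\ell/n$ in both senses, which proves (4). Lemma 3 then gives (5) and (6).

On the event of Lemma 2, once $n$ exceeds a constant, (5) provides a time $t$ with $H(t)\le n^{-1/2}$. Lemma 4 then gives $W_2^2(G^*,\hat G)\lesssim1/L$. The trivial bound $W_2^2\le4dM^2$ covers smaller $n$, as well as the contribution of the complementary event to the expectation.

For the first inequality in (7), apply $\Sigma_i^{-1/2}$ to both coordinates of an optimal coupling and average over $i$. ∎

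### A.4 The homoscedastic objective

**Proof of Theorem 1.** Put $A=(\alpha\Sigma)^{-1/2}$ and $x=Ay$, so that $\nabla\log f_G(y)=As_G(x)$. Objective (3) becomes

$$\int_{t_0}^T\frac{g^2}{\alpha}\int\frac1n\sum_iK_i\,|s_G-\nabla\log K_i|^2\,dx\,dt.$$

The vector $s_n$ is the mean of the vectors $\nabla\log K_i$ with weights proportional to $K_i$. The inner integrand is therefore $q_n|s_G-s_n|^2$ plus an integrable term that does not depend on $G$ [Vincent, 2011].

So minimizing (3) amounts to minimizing (9) with $\Omega=(g^2/\alpha)I_d$, whose eigenvalues lie in $[\underline g/2,\bar g]$. The proof of Theorem 2 applies unchanged. Returning to the variable $y$ preserves Hellinger distances and multiplies the Fisher risk by at most $1/\underline\sigma$. ∎

## B Proof of Proposition 3

The idea is to make two groups of observations nearly cancel in one moment of high order, except during a very short time after $t_0$. The objective barely sees that short interval, but the risk at $t_0$ does.

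Let $k=\lceil L^{1/4}\rceil$ and $r=e^{-k^2}$. The symbol $\eta$ denotes any quantity that is $O_{\mathbb P}(e^{-ck^2})$ for some fixed $c>0$. It absorbs factors $k^{O(k)}$. Operators on tensors are restricted to symmetric tensors.

We use standard facts about Hermite polynomials [Janson, 1997]. There are linear isometries $v\mapsto P_v$, from symmetric $l$-tensors onto the $l$-th Hermite subspace of $L^2(\varphi)$, such that

$$\frac{\varphi(x-\theta)}{\varphi(x)}=\sum_l\frac{P_{\theta^{\otimes l}}(x)}{\sqrt{l!}}.$$

These subspaces are orthogonal. For $v$ of order $l$, $p\ge2$ and $Y_i=\Sigma_i^{-1/2}X_i$,

$$\|\nabla P_v\|_{L^2(\varphi)}=\sqrt l\,|v|,\qquad \|P_v\|_{L^p(\varphi)}\le(p-1)^{l/2}|v|,\qquad \int P_vK_i=\alpha_i^{-l/2}P_v(Y_i).$$

The last two facts are hypercontractivity and Mehler's formula. Taking $p=4$ gives, for each fixed $a$,

$$\int P_v^2\,e^{a|x|}\varphi\lesssim3^l|v|^2. \tag{14}$$

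### B.1 The design

Let $\lambda=10^6$, and diagonalize

$$S=\begin{pmatrix}1/(3\lambda)&\lambda\\0&2/(3\lambda)\end{pmatrix}=Q\Lambda Q^{-1}.$$

The matrices $E_1=QQ^\top$ and $E_2=Q\Lambda Q^\top$ are positive definite, and $E_2=SE_1$. Put

$$B=\tfrac12(E_1^{\otimes k}+E_2^{\otimes k}),\qquad U=(I+S^{\otimes k})^{-1},\qquad N=\|U\|_{\rm op}.$$

Then $UB=\frac12E_1^{\otimes k}$ and $\|B^{-1}\|_{\rm op}\le C^k$. For $y=(0,1)^\top$, we have $|Sy|\ge\lambda$, $|S^2y|\le2$ and

$$U\big(y^{\otimes k}-(S^2y)^{\otimes k}\big)=y^{\otimes k}-(Sy)^{\otimes k}.$$

Hence $N\ge(\lambda^k-1)/(1+2^k)\ge5^{8k}$ for large $k$. Set $\delta=N^{-3/4}$.

Give half of the observations the covariance $E_1^{-2}$ and the schedule

$$\alpha(t)=t+\frac\delta4\cos^2\!\Big(\frac{\pi(t-t_0)}{2\delta}\Big)\mathbf 1\{|t-t_0|<\delta\}.$$

Give the other half the covariance $E_2^{-2}$ and the schedule $t$. Let $G^*$ be uniform on $\{0,r,\dots,kr\}^2$. Assumption 1 then holds with $1/2\le g_i^2\le3/2$.

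The operator $B_k(t)$ of Lemma 4 is

$$B_k(t)=t^{-k/2}(I+\gamma(t)U)B,\qquad \gamma(t)=(t/\alpha(t))^{k/2}-1. \tag{15}$$

Here $|\gamma|\le k\delta$, and $|\gamma(t_0)|\ge\delta$ for large $k$. Moreover, $\gamma=0$ for $t\ge t_0+\delta$. Write $\chi=\mathbf 1\{t\ge t_0+\delta\}$ and $\bar\Sigma=\frac1n\sum_i\Sigma_i$.

### B.2 Preliminary estimates

Take $G=\hat G$, and write $\hat q=q_{\hat G}$, $\hat s=s_{\hat G}$ and $\|f\|^2=\iint q_*|f|^2$.

Now $h_i\ge1/3$, so (10) gives $|V_i|^2\lesssim(1+|x|^2)\varphi_{2h_i/3}(x-A_iX_i)$. The mean of the last factor is a Gaussian mixture with variance $1-h_i/3\le8/9$. By (8), $\int\mathbb E|V_i|^2/q_*\lesssim1$. Independence then gives $\mathbb E\|D/q_*\|^2\lesssim1/n$.

The residual $\rho=q_n(\hat s-s_n)/q_*$ satisfies $|\rho|\le|u|+D/q_*$. By Lemmas 1 and 3,

$$\|u\|^2+\|\rho\|^2+\|q_n/q_*-1\|^2+\int_{t_0}^TH\,dt=O_{\mathbb P}(1/n). \tag{16}$$

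Apply Cauchy–Schwarz separately to $q_n-q_*$ and $q_*-\hat q$. Uniformly in $f$,

$$\Big|\iint(q_n-\hat q)f\Big|\le O_{\mathbb P}(n^{-1/2})\Big(\iint f^2e^{R|x|}\varphi\Big)^{1/2}. \tag{17}$$

Suppose $|f|\le Ce^{C|x|}$ and $q\in\{q_*,\hat q\}$. For fixed $p\ge1$ and $a$, Cauchy–Schwarz and (8) give

$$\iint|f|^pe^{a|x|}\varphi\lesssim\Big(\iint q|f|\Big)^{1/2}. \tag{18}$$

The right side of (18) is $\eta$ for each of the fields

$$\hat s+x,\qquad \varphi/\hat q-1,\qquad \chi(\Omega-\bar\Sigma). \tag{19}$$

For the first, use $|s_*+x|\lesssim kr$ and (16). For the second, take $q=\hat q$, and use $\int|q_*-\varphi|\lesssim kr$ and (16). For the third, note that when $\chi=1$,

$$q_n(\Omega-\bar\Sigma)=\frac1n\sum_i(K_i-\varphi)(\Sigma_i-\bar\Sigma).$$

Since $\int|\mathbb EK_i-\varphi|\lesssim kr$ and $\int\mathbb EK_i^2/q_*\lesssim1$, this has expected $L^1(dx)$ norm $O(kr+n^{-1/2})$. By (16), we may replace $q_n$ by $q_*$.

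### B.3 A normal limit for the $k$-th moments

Let $\mu=B\int\theta^{\otimes k}d(\hat G-G^*)/\sqrt{k!}$.

**Lemma 5.** *For any deterministic unit symmetric $k$-tensors $w=w_n$, the variable $\sqrt n\langle w,\mu\rangle$ converges in law to $\mathcal N(0,1)$.*

*Proof.* Let $\mathcal LP=x^\top\bar\Sigma\nabla P-\operatorname{div}(\bar\Sigma\nabla P)$. In an eigenbasis of $\bar\Sigma$, the product Hermite polynomials of degree $k$ are eigenfunctions of $\mathcal L$, with eigenvalues at least $k\underline\sigma$. Thus $P_w=\mathcal LP_z$ for some $k$-tensor $z$ with $|z|\lesssim1/k$.

*A feasible perturbation.* For $0\le j\le k$, consider the forward difference at the origin with step $r$, of order $j$ in $\theta_1$ and $k-j$ in $\theta_2$. It is a signed measure on the support of $G^*$, with total variation $2^k$. Its only nonzero moment of order at most $k$ is that of $\theta_1^j\theta_2^{k-j}$, which equals $j!(k-j)!r^k$.

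Put $\tau=(r/k)^k=n^{-o(1)}$. Some linear combination $\Delta$ of these measures has vanishing moments below order $k$ and satisfies

$$\int\theta^{\otimes k}d\Delta=\tau\sqrt{k!}\,B^{-1}z.$$

Its total variation is at most $C^k\sqrt{k!}/k^k\le(k+1)^{-2}$ for large $k$. Hence $G^*\pm\Delta\in\mathcal P_M$.

Define $q_\Delta$ by linearity. The Hermite expansion and (15) show that $q_\Delta/(\tau\varphi)$ equals $t^{-k/2}P_{(I+\gamma U)z}$ plus a remainder. By hypercontractivity, the remainder and its gradient have $L^8(\varphi)$ norm at most $\tau^{-1}\sum_{l>k}(Ckr)^l=\eta$. Also,

$$\nabla\frac{q_\Delta}{\hat q}=\frac\varphi{\hat q}\Big[\nabla\frac{q_\Delta}\varphi-\frac{q_\Delta}\varphi(\hat s+x)\Big].$$

Where $\chi=1$, apply Hölder's inequality with (18) and (19). On the remaining time interval, of length $\delta$, apply (14). Since $\delta^{3/2}N\le5^{-k}$, we obtain

$$\Big\|\tau^{-1}\Omega\nabla\frac{q_\Delta}{\hat q}-\chi t^{-k/2}\bar\Sigma\nabla P_z\Big\|\le\eta+C3^{k/2}\sqrt\delta\,(1+k\delta N)=O_{\mathbb P}\big((2/5)^k\big). \tag{20}$$

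*Optimality.* The derivatives of (9) at $\hat G$ toward $G^*\pm\Delta$ exist by (8) and are nonnegative. That is,

$$\iint q_*\,\rho^\top\Omega\nabla\frac{q_*\pm q_\Delta}{\hat q}\ge0.$$

By (16) and (18), the field $\nabla(q_*/\hat q)=-uq_*/\hat q$ has norm $O_{\mathbb P}(n^{-1/8})$. It follows that $\iint q_*\rho^\top\Omega\nabla(q_\Delta/\hat q)=O_{\mathbb P}(n^{-5/8})$. Dividing by $\tau$ and using (16) and (20),

$$\iint\chi t^{-k/2}q_*\,\rho^\top\bar\Sigma\nabla P_z=O_{\mathbb P}\big((2/5)^kn^{-1/2}\big). \tag{21}$$

*Evaluation.* We have $q_*\rho=(q_n-\hat q)\hat s-\nabla(q_n-\hat q)$. Integration by parts turns the left side of (21) into

$$\iint\chi t^{-k/2}(\hat q-q_n)\big[P_w-(\hat s+x)^\top\bar\Sigma\nabla P_z\big].$$

By (17)–(19), the second term contributes $\eta n^{-1/2}$. For the first, when $\chi=1$, Mehler's formula and (15) give

$$\int(\hat q-q_n)P_w=t^{-k/2}\big(\langle w,\mu\rangle-\zeta\big),\qquad \zeta=\frac1n\sum_i\big(P_w(Y_i)-\mathbb EP_w(Y_i)\big).$$

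As $t^{-k}\ge2^{-k}$, we conclude that $\sqrt n\,(\langle w,\mu\rangle-\zeta)=O_{\mathbb P}((4/5)^k)$.

The density of $Y_i$ differs from $\varphi$ by at most $Ckr\,e^{C|x|}\varphi$. By hypercontractivity, $\operatorname{Var}P_w(Y_i)\to1$ and $\mathbb EP_w(Y_i)^4\le C^k=o(n)$, uniformly in $i$. Lyapunov's central limit theorem now applies to $\sqrt n\,\zeta$. ∎

### B.4 Conclusion

Choose a unit symmetric $k$-tensor $v$ with $|U^\top v|=N$. Set $w'=(I+\gamma(t_0)U)^\top v$ and $w=w'/|w'|$. Then $|w'|\ge\delta N-1\ge25^k-1$. By (15), Cauchy–Schwarz and (14),

$$t_0^{-k/2}|w'|\,|\langle w,\mu\rangle|=\Big|\int P_v\big(\hat q^{(t_0)}-q_*^{(t_0)}\big)\Big|\lesssim3^{k/2}H(t_0)^{1/2}.$$

Therefore $nH(t_0)\gtrsim100^k\,n\langle w,\mu\rangle^2$. By Lemma 5, $nH(t_0)\ge e^k\ge e^{(\log n)^{1/4}}$ with probability tending to one. ∎
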